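\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\begin{frontmatter}

\title{Polynomial consensus time and a threshold for the wisdom of crowds on sparse random switching networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider opinion dynamics on two independent Erd\H{o}s--R\'enyi layers with $n$ agents and fixed positive mean degrees whose sum exceeds one. Layer 1 is always active, and layer 2 is active once every $k$ steps, with $k$ fixed. Agents count themselves among their neighbors and split their attention equally between the active layers. On the giant component, we prove that the time to consensus is $n^{1/\kappa+o(1)}$ with high probability, whereas a single layer mixes in time of order $\ln^2 n$. The exponent $\kappa\in(0,\infty)$ is determined by a sum over finite trees, and it tends to zero near the critical degree. The same exponent governs the consensus weights, which have a power-law tail although the degrees are Poisson. If $\kappa>1$, the largest weight tends to zero. If $\kappa<1$, it is bounded away from zero in probability, so the wisdom of crowds fails. For suitable mean degrees, the crowd is wise at $k=2$ but not at $k=1$ or at any large fixed $k$, and period 2 is faster than those periods by a power of $n$.
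\end{abstract}

\end{frontmatter}

\allowdisplaybreaks

\section{Introduction}\label{sec:intro}

People exchange opinions through several networks, and they use some of them more often than others. Talebi \cite{talebi} models this by repeated averaging on two layers. The first layer is always active, the second is active once every $k$ steps, and an agent gives the same attention to each active layer. For a given network, that paper proves consensus and expresses its rate and its value through the transition matrix of one period. Its experiments on random networks show that an intermediate period can be the fastest.

These formulas do not tell us how a large population behaves. How long does consensus take on a typical network? Does the consensus reflect the opinions of many agents, or of a few? For one layer both answers are known. On the giant component of a sparse Erd\H{o}s--R\'enyi graph, the random walk behind the dynamics mixes in time of order $\ln^2 n$ \cite{bkw,fr}. The consensus weights are proportional to the degrees, so the largest of them tends to zero and the crowd is \emph{wise} in the sense of Golub and Jackson \cite{gj}.

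The union of two Erd\H{o}s--R\'enyi layers is again an Erd\H{o}s--R\'enyi graph, so one might expect the same answers for two layers. We show that they change. Under equal attention, an agent puts different weights on its links in different layers. Along a dead end of the network these imbalances multiply, and in a few dead ends their product is a power of $n$. Those dead ends keep their opinions for a long time and pull the rest of the population toward them.

Our results concern the giant component of two independent Erd\H{o}s--R\'enyi layers with self-loops, where the mean degrees and $k$ are fixed and $n\to\infty$ (Assumption~\ref{as:model}). They involve one exponent $\kappa=\kappa_k\in(0,\infty)$, defined in \eqref{eq:kappa}.
\begin{enumerate}
\item The time to consensus is $n^{1/\kappa+o(1)}$, and the per-step convergence factor is $1-n^{-1/\kappa+o(1)}$ (Theorem~\ref{thm:rate}).
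\item The consensus weights have a power-law tail of index $\kappa$, and the largest weight is $n^{\min\{0,\,1/\kappa-1\}+o(1)}$ (Theorem~\ref{thm:weights}).
\item The crowd is wise if $\kappa>1$ and is not wise if $\kappa<1$ (Theorem~\ref{thm:wisdom}). Both regimes occur for every $k$, and for $k=1$ the boundary between them is an explicit curve (Proposition~\ref{prop:values}).
\item There are mean degrees for which $\kappa_1<1<\kappa_2$ and $\kappa_k<1$ for all large $k$ (Theorem~\ref{thm:period}). An intermediate period then gains a power of $n$ in time and also restores wisdom.
\end{enumerate}
The main difficulty lies in the upper bounds. The dynamics are not reversible and there is no simple formula for the weights, so we must exclude slow regions of every size by other means.

Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:model} defines the model and the exponent, and Section~\ref{sec:conv} develops the main estimates. Sections~\ref{sec:rate} and \ref{sec:value} treat the convergence rate and the consensus value. Section~\ref{sec:period} studies the dependence on the parameters, and Section~\ref{sec:concl} concludes.

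\section{Related Work}\label{sec:rel}

The model is that of \cite{talebi}, a multiplex version of DeGroot's dynamics \cite{degroot}. Shiu and Naghizadeh \cite{sn} study consensus, convergence and stability for merged and switching layers, and Ebrahimi and Franceschetti \cite{ef} study manipulation of the merged consensus. To our knowledge, the growth of the consensus time and of the weights with $n$ on random layers has not been determined, even for $k=1$.

On a fixed connected graph with self-loops, equal-neighbor averaging has a spectral gap of order at least $n^{-3}$ \cite{lo}. Polynomial bounds persist under switching if the degrees do not change \cite{ot,sz}, while specially designed graph sequences can be exponentially slow \cite{akl,ot}. The slowdown found here needs no design.

For nonreversible walks on random graphs, Bordenave, Caputo and Salez \cite{bcs} prove logarithmic mixing on sparse random digraphs. Dubail \cite{dubail} treats mixtures of a chain with a randomly permuted chain, under assumptions that give polylogarithmic mixing. Cai and Perarnau \cite{cp} obtain a nontrivial exponent for the \emph{smallest} stationary weight of a random digraph. These are the closest results that we know on finite graphs.

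The trapping mechanism is familiar on infinite graphs. It appears for walks in a random environment \cite{kks} and for biased walks on trees with dead ends \cite{lpp,bah}, and our equation for $\kappa$ is of the type found there. In those works the bias is part of the model. Here it comes from the attention rule, and the walk lives on a finite graph with cycles.

We borrow several tools. These are the use of several walks that reveal the graph together \cite{bcs}, the expansion of connected sets \cite{fr}, the structure theorem of \cite{bkw}, mass transport \cite{al}, and the variance identity for nonreversible chains \cite{fill}.

\section{The multiplex network}\label{sec:model}

There are $n$ agents. Each pair is linked in layer $\alpha\in\{1,2\}$ with probability $c_\alpha/n$, independently over pairs and layers. Let $\G$ be the union of the layers, in which a pair linked twice counts as a cycle of length two. Let $d_\alpha(v)$ be the number of other agents linked to $v$ in layer $\alpha$, and let $d=d_1+d_2$. Self-loops are not counted in degrees, paths or cycles.

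\begin{assumption}\label{as:model}
\begin{enumerate}
\item The numbers $c_1,c_2>0$ and the period $k\geq1$ are fixed, and $c:=c_1+c_2>1$.
\item Every agent has a self-loop in both layers.
\item The dynamics are restricted to the largest component $\V$ of $\G$.
\end{enumerate}
\end{assumption}
The assumption is in force throughout. The self-loops ensure the odd-cycle condition of \cite{talebi}, which the tree components of a sparse layer would otherwise violate.

We write \emph{whp} for ``with probability tending to one''. Every $o(\cdot)$ stands for a deterministic sequence, which may depend on fixed parameters. Let $q\in(0,1)$ solve $q=e^{-c(1-q)}$, and put
\[
a:=c_1q,\qquad b:=c_2q .
\]
It is classical that $a+b=cq<1$, and that whp $|\V|=(1-q+o(1))n$ while all other components have $O(\ln n)$ agents.

\subsection{The adjacency matrices}

Row $v$ of $\A_\alpha$ puts weight $1/(d_\alpha(v)+1)$ on $v$ and on each neighbor of $v$ in layer $\alpha$. As in \cite{talebi}, the matrix used when both layers are active has rows
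\[
[B]_v=\begin{cases}
\frac12([\A_1]_v+[\A_2]_v), & d_1(v)\geq1\text{ and }d_2(v)\geq1,\\
[\A_1]_v, & d_2(v)=0,\\
[\A_2]_v, & d_1(v)=0 .
\end{cases}
\]

\subsection{Agents' opinion dynamics}

Opinions follow $\mathbf x(t)=B\mathbf x(t-1)$ if $k$ divides $t$, and $\mathbf x(t)=\A_1\mathbf x(t-1)$ otherwise. The one-period matrix $C=B\A_1^{k-1}$ is primitive on $\V$. If $\pi$ is its stationary distribution, all opinions converge to $\pi^\top\mathbf x(0)$. The per-step convergence factor is $\rho_k=\lambda_2(C)^{1/k}$, where $\lambda_2$ is the second-largest eigenvalue modulus \cite{talebi}. The time to consensus $T_\varepsilon$ is the first time at which the spread $\max_vx_v-\min_vx_v$ is at most $\varepsilon$ times its initial value, for every $\mathbf x(0)$.

We study $C$ through a walk $X_t$ whose \emph{phase} is $t\bmod k$. It moves by $B$ from phase $0$ and by $\A_1$ from the other phases. The pair (agent, phase) is an irreducible Markov chain, and its $k$-step matrix from phase $0$ is $C$. Let $\pi^j$ be the stationary distribution of the position at phase $j$, so that $\pi^0=\pi$. For any other finite connected two-layer network $T$, we write $\pi_T$ for the corresponding vector.

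The walk may stay put or use a layer-1 link at any phase, and it may use a layer-2 link at phase $0$. Each of these moves from $v$ has probability at least $1/(2d(v)+2)$. If all degrees are at most $\ln n+2$, this is at least
\[
\eta:=(\ln n)^{-2}
\]
for large $n$. In that case the walk crosses any prescribed link at its position within $k$ steps with probability at least $\eta^k$. Moreover, $\pi^i(v)\geq\eta^k\pi^j(v)$ for all phases $i,j$, and $\pi(u)\geq\eta^k\pi(v)$ for adjacent $u,v$.

\begin{lemma}\label{lem:bridge}
Suppose that removing a link $vu$ splits a finite connected network into a part $T\ni v$ and a part $T'\ni u$.
\begin{enumerate}
\item If all degrees are at most $\ln n+2$, then for $y,z\in T$ the ratios $\pi(y)/\pi(z)$ and $\pi_T(y)/\pi_T(z)$ differ by a factor of at most $\eta^{-6k}$.
\item If the link is in layer 2, then $\pi(v)B_{vu}=\pi(u)B_{uv}$. We call this number the flux $\phi(vu)$. The walk watched only on $T$ is obtained by replacing the move from $v$ to $u$ with a stay at $v$. In particular, it does not depend on $T'$.
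\end{enumerate}
\end{lemma}
\begin{proof}
(i) Decompose according to the last visit to $v$. For $y\in T\setminus\{v\}$,
\[
\frac{\pi(y)}{\pi(v)}=\sum_{j}\sum_{x\in T\setminus\{v\}}\frac{\pi^j(v)}{\pi(v)}\,P_j(v,x)\,\Gamma_{j+1}(x,y).
\]
Here $P_j$ is the matrix used at phase $j$, and $\Gamma_{j+1}(x,y)$ is the expected number of visits to $(y,0)$ before hitting $v$, starting from $(x,j+1)$. The same formula holds for $\pi_T$, with the same $\Gamma$ and the same nonzero terms. In both formulas the nonzero coefficients of $\Gamma$ lie in $[\eta^{k+1},\eta^{-k}]$. Apply this to $y$ and to $z$.

(ii) Crossings of the link alternate in direction and start at phase $0$. This gives the equality. It also shows that a walk that leaves $T$ from $(v,0)$ returns at $(v,1)$.\qed
\end{proof}

\subsection{The exponent}

Let $\T$ be the Galton--Watson tree in which each agent has independent Poisson numbers of children in the two layers, with means $c_1$ and $c_2$. Let $\T^*$ be the same tree with means $a$ and $b$. For a finite rooted tree $T$ with $e_\alpha$ links in layer $\alpha$,
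\begin{equation}\label{eq:tree}
\Prob(\T=T)=\frac{e^{-c|T|}c_1^{e_1}c_2^{e_2}}{|\mathrm{Aut}\,T|}=q\,\Prob(\T^*=T).
\end{equation}

\begin{definition}
A \emph{corridor} is a two-layer tree built as follows. Take a path $v_0,\ldots,v_\ell$, $\ell\geq0$, with $\ell_\alpha$ links in layer $\alpha$. Let each $v_i$ be the root of a finite tree $T_i$. Join a new leaf, the \emph{entrance}, to $v_0$, and a new leaf, the \emph{exit}, to $v_\ell$, both in layer 2. The \emph{weight} and the \emph{gain} of the resulting corridor $T$ are
\[
w:=c_1^{\ell_1}c_2^{\ell_2+1}\prod_{i=0}^{\ell}\Prob(\T=T_i)=a^{\ell_1}b^{\ell_2+1}\prod_{i=0}^{\ell}\Prob(\T^*=T_i),
\qquad W:=\frac{\pi_T(\text{exit})}{\pi_T(\text{entrance})}.
\]
A \emph{cell} is a corridor with $\ell_2=0$. We set
\begin{equation}\label{eq:kappa}
\Psi_k(s):=\sum_{\text{cells}}w\,W^s,\qquad \kappa=\kappa_k:=\sup\{s\geq0:\ \Psi_k(s)<1\}.
\end{equation}
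\end{definition}

The gain of a cell can be computed from the layer-1 component $K$ that contains its path. Let $\A_K$ be the restriction of $\A_1$ to $K$. Let $B_K$ have the rows of $\frac12(\A_K+I)$ at agents with $d_2\geq1$, and the rows of $\A_K$ elsewhere. Let $\omega$ be the stationary distribution of $B_K\A_K^{k-1}$.

\begin{lemma}\label{lem:psi}
\begin{enumerate}
\item Cutting the path at its layer-2 links identifies corridors with nonempty finite sequences of cells. Weights and gains multiply.
\item The gain of a cell is
\begin{equation}\label{eq:gain}
W=\frac{\omega(v_\ell)}{\omega(v_0)}\cdot\frac{d_2(v_0)+1}{d_2(v_\ell)+1}.
\end{equation}
For $s\geq0$ there is a constant $M_s$, depending only on $s$, such that
\begin{equation}\label{eq:tail}
\sum_{\text{cells}:\,|K|=j}w\,W^s\leq M_s\,\frac ba\,\big(6^{ks}ae^{1-a}\big)^j .
\end{equation}
\item We have $0<\kappa<\infty$. Moreover, $\Psi_k(s)<1$ for $0\leq s<\kappa$, and $\Psi_k(s)>1$ for $s>\kappa$.
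\item Let $s>\kappa$. For every $j$ there is a finite family of corridors, each made of $j$ cells, with a common size, a common gain $W_j$ and total weight $w_j<1$, such that $w_jW_j^s\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The claim about weights is immediate. A leaf $z$ attached in layer 2 sends flux $\pi(z)/2$. So the gain is the ratio of the fluxes through the two end links. By Lemma~\ref{lem:bridge}(ii), the ratio of the fluxes through two consecutive layer-2 links is the gain of the cell between them.

(ii) If $|K|=1$, both sides of \eqref{eq:gain} equal one. Otherwise, by Lemma~\ref{lem:bridge}(ii), the walk watched on $K$ has one-period matrix $B_K\A_K^{k-1}$. The flux through a layer-2 link at $v\in K$ is then proportional to $\omega(v)/(d_2(v)+1)$, which proves \eqref{eq:gain}.

The average of $d_1$ over $K$ is less than two, so $\omega(v_\ell)/\omega(v_0)\leq\prod_{v\in K}(2d_1(v)+2)^k\leq6^{k|K|}$. Summing over cells amounts to choosing a Poisson$(a)$ tree $K$ rooted at $v_0$ and an agent $v_\ell$ in it, with an extra factor $b$. Hence the cells with $|K|=j$ have total weight
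\[
b\,j\,\frac{e^{-aj}(aj)^{j-1}}{j!}\leq\frac ba\,(ae^{1-a})^j .
\]
Finally, $d_2(v_0)$ is at most two plus an independent Poisson$(b)$ variable, and $b<1$. This gives \eqref{eq:tail}.

(iii) Reversing a cell preserves $w$ and inverts $W$, so
\begin{equation}\label{eq:cosh}
\Psi_k(s)=\sum_{\text{cells}}w\cosh(s\ln W),\qquad \Psi_k(0)=\frac b{1-a}<1 .
\end{equation}
A cell with $K=\{v_0,v_1\}$, $d_2(v_0)=2$ and $d_2(v_1)=1$ has uniform $\omega$, hence gain $3/2$. Thus $\Psi_k$ increases strictly as long as it is finite, and it tends to infinity. Since $ae^{1-a}<1$, \eqref{eq:tail} shows that $\Psi_k$ is finite for small $s$. It is then continuous at $0$ by dominated convergence, so $\kappa>0$.

(iv) Choose finitely many cells with $\sum wW^s>1$. Group the sequences of $j$ such cells by the number of times each cell occurs. The sum of $wW^s$ over all sequences grows exponentially in $j$, while the number of groups is polynomial. Take the group with the largest sum. Its weight is at most $\Psi_k(0)^j<1$.\qed
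\end{proof}

\section{Convergence of the Opinion Profile}\label{sec:conv}

We show that the walk spreads over the network once it has visited $n^{o(1)}$ different agents, and we bound the time that this takes. Put
\[
L:=\lceil e^{\sqrt{\ln n}}\rceil,\qquad r:=\lceil(\ln n)^{2/3}\rceil .
\]
An agent is \emph{$\varrho$-thin} if at most $L$ agents lie within distance $\varrho$ of it. \emph{Thin} means $2r$-thin. Every agent within distance $r$ of a thin agent is $r$-thin.

\begin{lemma}\label{lem:geom}
There is a constant $\beta>0$ such that the following hold whp.
\begin{enumerate}
\item All degrees are at most $\ln n$. For any given sequence $r'=o(\ln n)$, every path with at most $r'$ links satisfies $\prod_v(2d(v)+2)\leq n^{o(1)}$.
\item Every connected set $S$ with $\beta^{-1}\ln n\leq|S|\leq\sqrt n$ has at least $\beta|S|$ neighbors outside $S$.
\item For all $M\geq\ln n$, any two subsets of $\V$ with at least $n/M$ agents each are within distance $\beta^{-1}\ln M$.
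\item The $r$-thin agents of $\V$ span a forest whose components have fewer than $\beta^{-1}\ln n$ agents.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The degree bound is standard. For fixed $s$ we have $(2d+2)^s=O(e^d)$. Given a path with $\ell$ links, its degrees sum to at most $2\ell$ plus twice the number of other links that touch it. That number is a sum of independent indicators with mean at most $c(\ell+1)$. Hence the sum of $\prod_v(2d(v)+2)^s$ over the paths in question has expectation at most $ne^{O(r'+1)}=n^{1+o(1)}$. So whp every product is at most $n^{2/s}$, and $s$ is arbitrary.

(ii) The expected number of subtrees with $j$ agents is at most $n(ec)^j$. The number of outside neighbors of a given $j$-set is independent of its internal links, and is binomial with mean $(c+o(1))j$. For any $\epsilon>0$ and small enough $\beta$, it is below $\beta j$ with probability at most $e^{-(c-\epsilon)j}$. Since $ce^{1-c}<1$, a union bound proves the claim.

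(iii) We use the decorated-expander theorem of \cite{bkw}, which gives a constant $\zeta>0$ such that whp $\V$ contains a subgraph $H$ with the following two properties. First, every set in $H$ with at most half of its volume (sum of degrees) has at least $\zeta$ times its volume in boundary links. Second, for every $j$, at most $\zeta^{-1}ne^{-\zeta j}$ components of $\V\setminus H$ have $j$ or more agents.

Let $|U|\geq n/M$. By the second property, at least half of $U$ lies in $H$ or in components of size $O(\ln M)$. By the degree bound, at least $n/M^4$ agents of $H$ are therefore within distance $O(\ln M)$ of $U$. The successive neighborhoods of these agents in $H$ grow in volume by a factor $1+\zeta$ until they exceed half of the volume. This takes $O(\ln M)$ steps, and two such neighborhoods must meet.

(iv) By (ii), the $r$-neighborhood of a connected set $S$ of size $\lceil\beta^{-1}\ln n\rceil$ has at least $\min\{\sqrt n,(1+\beta)^r|S|\}>L|S|$ agents. So $S$ cannot consist of $r$-thin agents.

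It remains to exclude cycles of length $j<\beta^{-1}\ln n$. Their expected number is at most $c^j$. Given one, explore breadth-first from each of its agents in turn, avoiding all agents met before. Stop each exploration at depth $r$, or when it has more than $L$ agents. Each exploration agrees with a Poisson$(c)$ branching process up to conditional probability $o(1)$. It dies out with probability at most $q+o(1)$. It reaches depth $r$ with at most $L$ agents with probability $o(1)$, because a surviving process grows exponentially and $L^{1/r}\to1$.

If the cycle is $r$-thin, every exploration has one of these two outcomes. If the cycle lies in a component of linear size, not all explorations die out. The expected number of such cycles is at most $\sum_jc^j\,j\,(q+o(1))^{j-1}\cdot o(1)$, which tends to zero since $cq<1$.\qed
\end{proof}

\begin{lemma}\label{lem:transient}
There are a layer $\alpha$ and a constant $p_0>0$ with the following property. Join the root of $\T$ to an additional parent in layer $\alpha$, and start the walk at the root in any phase. Averaged over $\T$, the probability that the walk never visits the parent is at least $p_0$.
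\end{lemma}
\begin{proof}
Let $o$ be the root of $\T$. By the Poisson property, for nonnegative $F$ we have $\E\sum_{v\sim o}F(o,v)=\sum_\alpha c_\alpha\E F(o_1,o_2)$. On the right, $o_1$ and $o_2$ are the roots of two independent copies of $\T$, joined in layer $\alpha$. In particular,
\begin{equation}\label{eq:mtp}
\E\sum_{v\sim o}F(o,v)=\E\sum_{v\sim o}F(v,o).
\end{equation}

Suppose that the walk on $\T$ is almost surely recurrent. Mark each agent independently with probability $\epsilon$. If $\T$ is infinite, let $F(u,v)$ be the probability, over the marks and the walk from $(u,0)$, that the first marked agent visited lies on the $v$-side of the link $uv$. If $\T$ is finite, let $F=0$. Then $\sum_{v\sim o}F(o,v)\leq1$.

By recurrence, the walk from $(u,0)$ reaches $(v,0)$ before any mark with probability tending to one as $\epsilon\to0$. So $F(u,v)+F(v,u)\to1$ on infinite trees. Now \eqref{eq:mtp} and Fatou's lemma give $c(1-q^2)\leq2(1-q)$, that is, $c+cq\leq2$. This is false, because the logarithmic mean of $c$ and $cq$ equals one and is smaller than their arithmetic mean.

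Hence the walk is transient with positive probability. On that event, from some child of $o$ and some phase it avoids $o$ forever with positive probability. Waiting at the child changes the phase at will. The formula at the start of the proof now gives the claim.\qed
\end{proof}

Let $\tau_M$ be the first time at which the walk has visited $M$ different agents. Given the network, let $H(x,y)$ be the probability that the walk from $(x,0)$ has $\tau_{3L}<\infty$ and visits $y$ during $[\tau_L,\tau_{3L}]$.

\begin{lemma}\label{lem:spread}
Whp, $H(x,y)\leq n^{-1+o(1)}$ for all $x$ and $y$.
\end{lemma}
\begin{proof}
Fix an integer $m\geq2$ and an agent $x$. Run $m$ independent walks from $(x,0)$, one after another, each up to its own time $\tau_{3L}$. Reveal the links of an agent when some walk first visits it. Let $U$ be the set of agents visited so far, and let the \emph{frontier} $\partial U$ consist of their unvisited neighbors. Put
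\[
\Lambda:=e^{(\ln\ln n)^2},\qquad D:=\lceil(\ln\ln n)^3\rceil .
\]
Both $\Lambda$ and $\eta^{-D}$ are $L^{o(1)}$, and $\Lambda$ exceeds every fixed power of $\ln n$.

Call $U$ \emph{porous} if three conditions hold. First, $|U|\leq3mL$. Second, no agent has more than $\ln n$ revealed links. Third, every $S\subseteq U\cup\partial U$ that is connected by revealed links and has $|S|\geq L/\Lambda$ contains at least $\sqrt L$ agents within distance $D$ of $\partial U$. Porosity depends only on the revealed links.

\textit{Step 1 (reduction).} Let $\Omega$ be the event that all degrees are at most $\ln n$ and Lemma~\ref{lem:geom}(ii) holds. On $\Omega$ the set $U$ is always porous. Indeed, the $D$-neighborhood of a set $S$ as above has at least $\min\{\sqrt n,(1+\beta)^DL/\Lambda\}>4mL$ agents. If the third condition failed, it would have at most $|U|+\sqrt L(\ln n+1)^D<4mL$.

Condition on the earlier walks, and suppose that the set $U_0$ visited by them is porous. We claim that the following event has conditional probability at most $n^{-1+o(1)}$: the next walk visits $U_0$ during $[\tau_L,\tau_{3L}]$, and $U$ stays porous up to $\tau_{3L}$.

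Granting the claim, and noting that the first walk visits only $3L$ agents, we obtain
\[
\E\Big[\mathbf 1_\Omega\sum_{x,y}H(x,y)^m\Big]\leq n\cdot3L\cdot n^{-(m-1)+o(1)} .
\]
So whp $\max H\leq n^{-1+3/m}$. As $m$ is arbitrary, the lemma follows. The remaining steps prove the claim.

\textit{Step 2 (a tree model).} Keep the links revealed by the earlier walks, and make each agent of $\partial U_0$ the root of an independent copy of $\T$. While $U$ is porous, $|U\cup\partial U|=n^{o(1)}$. A newly visited agent of $\G$ then has a new double link, or a link to the frontier, with probability at most $n^{-1+o(1)}$. Its numbers of new neighbors are within total variation distance $n^{-1+o(1)}$ of Poisson variables. Only $3L$ agents are visited, so it suffices to prove the claim in the tree model. There we let the walk run forever.

When the walk first enters a frontier agent, the tree below that agent is still unexplored. With probability bounded below, the agent has exactly one child, in the layer given by Lemma~\ref{lem:transient}. So the walk stays in that tree forever with conditional probability at least $p:=\eta^{k+1}$.

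\textit{Step 3 (little old ground is revisited).} Freeze $U$ at a stopping time at which it is porous. We show that the walk afterwards visits $L/\Lambda$ or more agents of $U$ with conditional probability at most $n^{-2}$.

By Step 2, the walk enters more than $\Lambda$ agents of $\partial U$ with probability at most $(1-p)^{\lfloor\Lambda\rfloor}\leq n^{-3}$. Suppose that it enters at most $\Lambda$ of them and still visits $L/\Lambda$ agents of $U$. The visited part of $U\cup\partial U$ is connected, so it contains $\sqrt L$ agents within distance $D$ of $\partial U$. Assign to each such agent, in advance, a nearest frontier agent. For all but $\Lambda(\ln n+1)^D\leq\sqrt L/2$ of them, the assigned agent is never entered.

Start a trial of $kD$ steps whenever no trial is running and the walk stands at an agent whose assigned agent has not been entered yet. The trial succeeds if that agent is entered, which has conditional probability at least $\eta^{kD}$. Under our supposition there are at least $\lfloor\sqrt L/(2kD)\rfloor$ trials and at most $\Lambda$ successes. By comparison with a binomial variable of mean at least $L^{1/3}$, this has probability at most $n^{-3}$.

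\textit{Step 4 (the walk goes deep).} Split the agents visited outside $U_0$, in order of first visit, into blocks of $N:=\lfloor L/(2J)\rfloor$, where $J:=\lceil\sqrt\Lambda\rceil$. Call an index in a block good if its agent is never found, or if the walk stays in the tree below that agent until the block is complete (forever, if it is never complete). By Step 2, the conditional expected number of good indices is at least $pN$. So there are at least $pN/2$ of them with conditional probability at least $p/2$.

At the end of a complete block, all good agents lie on the path from the walk's position to $\partial U_0$, and $pN/2\geq L/\Lambda$. Hence, except with probability $(1-p/2)^J\leq n^{-2}$, the following holds. If $J$ blocks are completed, then at the end of one of them the walk cannot return to $U_0$ without visiting $L/\Lambda$ agents that it has already seen.

\textit{Step 5 (conclusion).} Apply Step 3 at time $0$. Outside an event of probability $n^{-2}$, the walk finds at least $L/2$ agents outside $U_0$ by time $\tau_L$, so it completes $J$ blocks by then. Apply Step 4, and apply Step 3 at the end of each block. The event in the claim has probability at most $(J+2)n^{-2}$ in the tree model.\qed
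\end{proof}

Next we bound the time lost among thin agents. For thin $y\in\V$, let $g(y)$ be the expected number of steps spent at $y$ before the walk first stands on an agent that is not thin, maximized over the starting state. For other $y$, let $g(y)=0$.

\begin{lemma}\label{lem:delay}
For fixed $0<s<\kappa$, whp $\sum_{y\in\V}g(y)^s\leq n^{1+o(1)}$. In particular, whp $\max_yg(y)\leq n^{1/\kappa+o(1)}$.
\end{lemma}
\begin{proof}
Assume the conclusions of Lemma~\ref{lem:geom}. Let $y$ be thin, and let $T$ be its component among the $r$-thin agents. This is a tree with $O(\ln n)$ agents. It contains a path of thin agents that starts at $y$ and is followed by an agent of $T$ that is not thin. While the walk stands on thin agents of $T$, it moves as the walk on $T$ does.

Follow this path by a route of states $\xi_0,\xi_1,\ldots$, with at most $k$ states per agent, in which every transition has probability at least $\eta$. Starting from $\xi_i$, the walk on $T$ needs on average at most $1/\eta$ excursions from $\xi_i$ to take the transition to $\xi_{i+1}$. The mean number of visits to a state during one excursion is a ratio of stationary masses. Wald's identity therefore gives
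\[
g(y)\leq n^{o(1)}\,\pi_T(y)/\pi_T(z)
\]
for some thin agent $z$ on the path.

Consider the branches of $T$ off the path from $z$ to $y$. At most $h:=\beta^{-1}\ln n/r=O((\ln n)^{1/3})$ of them reach distance $r$ from the path. Delete these branches, and flag the path agents to which they were attached. In the remaining tree, only flagged agents have further links in $\G$, because every agent within distance $r$ of the path lies in $T$.

Add an entrance at $z$ and an exit at $y$. We obtain a corridor, with some gain $W$. Applying Lemma~\ref{lem:bridge}(i) at most $h+2$ times, and using $\eta^{-h}=n^{o(1)}$, we get $g(y)\leq n^{o(1)}W$.

Now fix a corridor with $O(\ln n)$ agents, and remove its entrance and exit. Count the occurrences of the resulting tree in $\G$ in which at most $h$ path agents have further links. There are $(\ln n)^{O(h)}$ choices of these agents, and allowing them further links costs a factor $e^{ch}$. By \eqref{eq:tree}, the expected count is at most $n^{1+o(1)}w$.

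Thus $\sum_yg(y)^s$ is whp bounded by a variable whose expectation is at most
\[
n^{1+o(1)}\sum_{\text{corridors}}wW^s=n^{1+o(1)}\sum_{j\geq1}\Psi_k(s)^j=n^{1+o(1)} .
\]
Markov's inequality finishes the proof.\qed
\end{proof}

We combine the last two lemmas by cutting the walk into pieces that we call \emph{legs}.

\begin{Proposition}\label{prop:legs}
Whp there are a probability vector $\nu$ on $\V$, a number $Z\geq1$, and a randomized stopping time $\sigma\in\{k,2k,\ldots\}$ for the walk started at phase $0$, with the following properties. A leg is the walk up to time $\sigma$.
\begin{enumerate}
\item A leg visits at most $2L$ agents. The matrix $R(x,y):=\Prob_x(X_\sigma=y)$ has stationary distribution $\nu$, and $\sum_y\min\{R(x,y),R(x',y)\}\geq n^{-o(1)}$ for all $x,x'$. A leg started from $\nu$ visits $(v,j)$ on average $Z\pi^j(v)$ times before $\sigma$.
\item Given any initial piece of a leg, the rest spends on average at most $n^{o(1)}$ steps on agents that are not thin. It lasts on average at most $n^{1/\kappa+o(1)}$ steps.
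\item We have $Z\pi(v)\leq n^{-1+o(1)}(1+g(v))$ for all $v\in\V$, and $Z\pi(v)=n^{-1+o(1)}$ for all but $o(n)$ agents of $\V$.
\end{enumerate}
\end{Proposition}
\begin{proof}
By Lemma~\ref{lem:spread}, there is a sequence $M=n^{o(1)}$, $M\geq\ln n$, such that whp $\max H\leq M/(2n)$. Put $r':=\lceil\beta^{-1}\ln M\rceil=o(\ln n)$. Run the walk to the first multiple of $k$ at or after $\tau_L$, and call its position $Y$. Then run a further number of periods, uniform on $\{0,\ldots,r'\}$. This defines $\sigma$. Two consecutive legs together visit fewer than $3L$ agents.

(i) We have $\Prob_x(Y=y)\leq H(x,y)$. So at least $n/M$ agents $y$ satisfy $\Prob_x(Y=y)\geq1/(2n)$. By Lemma~\ref{lem:geom}(iii), all but $n/M$ agents $z\in\V$ are within distance $r'$ of such a $y$. For adjacent $u,v$ we have $C_{uv}\geq(2d(u)+2)^{-1}(2d(v)+2)^{-(k-1)}$. Lemma~\ref{lem:geom}(i) therefore gives $R(x,z)\geq n^{-1-o(1)}$ for these $z$.

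This proves that the rows of $R$ overlap as stated. Let $\nu$ be the stationary distribution of $R$. Averaging over $x$ gives $\nu(z)\geq n^{-1-o(1)}$ for all but $2n/M$ agents. A leg started from $\nu$ ends in distribution $\nu$, so its expected occupation measure is invariant for the walk. That measure equals $Z\pi^j(v)$, with $Z:=\E_\nu\sigma/k$.

(ii) Before $\tau_L$, an agent that is not thin has an unvisited agent within distance $2r$. The walk reaches it within $2rk$ steps with probability at least $\eta^{2rk}=n^{-o(1)}$. At most $L$ discoveries are needed, and at most $k(r'+1)$ steps follow $\tau_L$. This proves the first claim.

Cut the rest of the leg at its visits to agents that are not thin. It follows that, once the leg has reached an agent $v$, it spends on average at most $n^{o(1)}(1+g(v))$ steps there. Since at most $2L$ agents are reached, Lemma~\ref{lem:delay} gives the second claim.

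(iii) A leg started from $\nu$ has the law of the second of two consecutive legs started from $\nu$. So it visits $v$ with probability at most $\max H$. With the preceding paragraph, this gives the upper bound. By Lemma~\ref{lem:delay}, $g(v)\leq n^{o(1)}$ for all but $o(n)$ agents. Finally, $Z\pi(v)\geq\nu(v)$.\qed
\end{proof}

For lower bounds we find corridors inside $\G$. A \emph{copy} of a corridor is an occurrence in $\G$ in which the entrance is an arbitrary agent, the \emph{anchor}, and the other $N$ agents have no additional links. Let $\G'$ be the network left after deleting these $N$ agents. For $N=O(\ln n)$, \eqref{eq:tree} gives
\begin{equation}\label{eq:plant}
\E\sum_{\text{copies}}F(\G',\text{anchor})=(1+o(1))\,c_2e^{-c}\,w\ \E\sum_{v\in\G'}F(\G',v)
\end{equation}
for every $F\geq0$ that is invariant under relabeling. On the right, $\G'$ has $n-N$ agents and link probabilities $c_\alpha/n$. Its law is within total variation distance $o(1)$ of our model with $n-N$ agents, so the preceding results apply to it.

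\begin{lemma}\label{lem:traps}
Fix $s>\kappa$ and $0<\gamma<1/s$. Whp, $\V$ contains at least $n^{1-s\gamma-o(1)}$ disjoint sets $S$ of a common size $N=O(\ln n)$ with the following properties. The set $S$ is joined to the rest by a single link $e$, which is in layer 2. It contains an agent $z$ with
\[
\pi(z)\geq n^\gamma\phi(e),\qquad Z\pi(z)\geq n^{\gamma-1-o(1)} .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:psi}(iv), fix a family with $w_j<1\leq w_jW_j^s$. Concatenate $\lceil\gamma\ln n/\ln W_j\rceil$ of its members in all possible ways. The resulting corridors have a common size $N+1=O(\ln n)$, gain at least $n^\gamma$, and total weight at least $W_j^{-s}n^{-s\gamma}$.

Call a pendant tree of $\G$ with $N$ agents a \emph{trap} if, together with its anchor, it is a copy of one of these corridors. A trap carries at most $N$ copies, one for each choice of exit. By \eqref{eq:plant}, the expected number $\mu$ of traps is at least $n^{1-s\gamma-o(1)}$, which tends to infinity.

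Let $Y$ count the traps whose component has more than $n^{2/3}$ agents. Two such traps are disjoint, since they have equal sizes, and neither contains the anchor of the other. The probability that two disjoint labeled traps are both present is $1+o(1)$ times the product of their probabilities. Given their agents, the anchors are uniform in the remaining network. Hence
\[
\E Y=(1-q+o(1))\mu,\qquad \E Y(Y-1)\leq((1-q)^2+o(1))\mu^2 .
\]
So whp $\V$ contains $(1-q+o(1))\mu$ traps. For the exit $z$ of a trap, Lemma~\ref{lem:bridge}(ii) gives $\pi(z)=2W\phi(e)$.

Apply Proposition~\ref{prop:legs}(iii) to $\G'$. Whp, all but $o(n)$ agents of its largest component have the same weight up to a factor $n^{o(1)}$. The expected number of traps anchored in that component for which this fails, or for which the anchor $v$ is one of the exceptions, is $o(\mu)$. Discard these traps.

For a remaining trap, Lemma~\ref{lem:bridge}(i) gives $\pi(v)\geq n^{-o(1)}\pi(u)$ for all but $o(n)$ agents $u\in\V$. Choose such a $u$ with $Z\pi(u)\geq n^{-1-o(1)}$, and use $\phi(e)\geq\eta\pi(v)$.\qed
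\end{proof}

\section{Convergence Rate}\label{sec:rate}

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{as:model}, for every fixed $\varepsilon\in(0,1)$, whp
\[
1-\rho_k=n^{-1/\kappa+o(1)},\qquad T_\varepsilon=n^{1/\kappa+o(1)} .
\]
\end{theorem}
\begin{proof}
\textit{Step 1 (a Poincar\'e inequality).} For $f:\V\to\mathbb R$, let
\[
\mathcal E(f):=\sum_{\{u,v\}\text{ adjacent}}(\pi(u)+\pi(v))(f(u)-f(v))^2 .
\]
Run a leg from $\nu$. Let $\mathcal D$ be the sum of $(f(u)-f(v))^2$ over the adjacent pairs that it crosses, each counted once. A pair is crossed with probability at most $n^{o(1)}Z(\pi(u)+\pi(v))$. So $\E\mathcal D\leq n^{o(1)}Z\mathcal E(f)$. By the Cauchy--Schwarz inequality,
\[
(f(X_t)-f(X_0))^2\leq2L\,\mathcal D\qquad(t\leq\sigma).
\]

By Proposition~\ref{prop:legs}(ii), there is $t_*=n^{1/\kappa+o(1)}$ with $\Prob(\sigma>jt_*)\leq2^{-j}$ for all $j$. Lemma~\ref{lem:geom}(iii) with $M=n$ bounds the diameter by $O(\ln n)$, so $\pi_{\min}:=\min_v\pi(v)\geq e^{-\ln^2n}$. Therefore $\E[\sigma;\ \sigma>t_*\ln^3n]\leq\pi_{\min}$, and
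\[
\E[\sigma\mathcal D]\leq t_*\ln^3n\ \E\mathcal D+\mathcal E(f)\leq n^{1/\kappa+o(1)}Z\mathcal E(f).
\]

Let $\delta=n^{-o(1)}$ be the lower bound on the overlap of the rows of $R$. For $x\in S$ and $x'\notin S$ we have $R(x,S^c)+R(x',S)\geq\delta$. Averaging with respect to $\nu$ shows that the bottleneck ratio of $R$ is at least $\delta/2$. Cheeger's inequality states that the spectral gap of a reversible chain is at least half the square of its bottleneck ratio \cite{lp}. Applied to the average of $R$ and its time reversal, on the support of $\nu$, it yields
\[
\Var_\nu f\leq4\delta^{-2}\,\E(f(X_\sigma)-f(X_0))^2\leq n^{o(1)}Z\mathcal E(f).
\]
By Proposition~\ref{prop:legs}(i),
\[
Z\Var_\pi f\leq\E\sum_{t<\sigma}\big(f(X_t)-\nu^\top f\big)^2\leq4L\,\E[\sigma\mathcal D]+2\max_x\E_x\sigma\cdot\Var_\nu f .
\]
Combining these estimates and dividing by $Z$, we obtain $\Var_\pi f\leq n^{1/\kappa+o(1)}\mathcal E(f)$.

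\textit{Step 2 (fast enough).} We have $C_{uu}\geq\eta^k$, and $C_{uv}\geq\eta^k$ for adjacent $u,v$. Hence
\[
\Var_\pi f-\Var_\pi(Cf)=\sum_u\pi(u)\Var_{[C]_u}f\geq\eta^{2k}\mathcal E(f).
\]
So $C$ contracts mean-zero functions in $\ell^2(\pi)$ by a factor of at most $1-n^{-1/\kappa-o(1)}$. This bounds $\lambda_2(C)$ from above. Passing from $\ell^2(\pi)$ to the spread costs a factor $2\pi_{\min}^{-1/2}$, whose logarithm is $n^{o(1)}$. Thus $T_\varepsilon\leq n^{1/\kappa+o(1)}$.

\textit{Step 3 (no faster).} Take a set $S$ from Lemma~\ref{lem:traps}, and let $t_0:=\lfloor n^\gamma/(2N)\rfloor$. Start the walk from $\pi$ conditioned on $S$. It leaves $S$ within $Nt_0$ periods with probability at most $Nt_0\phi(e)/\pi(S)\leq1/2$. If it stays, two of its positions after $0,t_0,\ldots,Nt_0$ periods coincide. Consequently,
\[
\sum_{j=1}^N\sum_{u\in S}[C^{jt_0}]_{uu}\geq\frac1{2N}.
\]
Sum this over the $n^{1-s\gamma-o(1)}$ disjoint sets. For some $j\geq1$ we get $\operatorname{tr}C^{jt_0}\geq2$, and hence $n\lambda_2(C)^{t_0}\geq1$. Thus $1-\lambda_2(C)\leq(\ln n)/t_0$.

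Let $s\downarrow\kappa$ and $\gamma\uparrow1/\kappa$ to obtain the claim about $\rho_k$. The worst-case contraction of the spread after $j$ periods is at least $\lambda_2(C)^j$, and the spread never increases. This gives the lower bound on $T_\varepsilon$.\qed
\end{proof}

Theorem~\ref{thm:rate} applies even when layer 1 has a giant component of its own. When $\kappa<1/3$, a typical two-layer network is slower than every connected single-layer network of the same size, by the bound of \cite{lo}. Proposition~\ref{prop:values} shows that this case occurs for every $k$.

\section{Consensus value}\label{sec:value}

The consensus value is $\pi^\top\mathbf x(0)$, so $\pi(v)$ is the share of agent $v$ in the outcome. Put $\theta:=\max\{1,1/\kappa\}$.

\begin{theorem}\label{thm:weights}
Under Assumption~\ref{as:model}, each of the following holds whp.
\begin{enumerate}
\item All but $o(n)$ agents of $\V$ have weight $n^{-\theta+o(1)}$.
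\item For fixed $0<\gamma<1/\kappa$, the number of agents with weight at least $n^{\gamma-\theta}$ is $n^{1-\kappa\gamma+o(1)}$.
\item The largest weight is $n^{1/\kappa-\theta+o(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Sum the upper bound of Proposition~\ref{prop:legs}(iii) over $v$. For $1\leq s<\kappa$ use $\sum g\leq n+\sum g^s$. For $s<\min\{1,\kappa\}$ use $\sum g\leq(\sum g^s)^{1/s}$. Lemma~\ref{lem:delay} then gives $Z\leq n^{\theta-1+o(1)}$. Conversely, $Z\geq1$, and Lemma~\ref{lem:traps} gives $Z\geq Z\pi(z)\geq n^{1/\kappa-1-o(1)}$. Hence
\begin{equation}\label{eq:Z}
Z=n^{\theta-1+o(1)} .
\end{equation}
Now (i) is Proposition~\ref{prop:legs}(iii). That proposition also gives $\pi(v)\leq n^{-\theta+o(1)}(1+g(v))$. So the upper bounds in (ii) and (iii) follow from Lemma~\ref{lem:delay} as $s\uparrow\kappa$. The lower bounds follow from Lemma~\ref{lem:traps} as $s\downarrow\kappa$, applied with an exponent slightly above $\gamma$ for (ii) and slightly below $1/\kappa$ for (iii).\qed
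\end{proof}

Suppose that the initial opinions are independent, identically distributed and bounded, with positive variance. Their consensus converges in probability to their mean exactly when the largest weight tends to zero \cite{gj}. For $\kappa<1$, Theorem~\ref{thm:weights} only shows that this weight is $n^{-o(1)}$. The next theorem removes the error term.

\begin{theorem}\label{thm:wisdom}
Let Assumption~\ref{as:model} hold. If $\kappa>1$, then $\max_v\pi(v)\to0$ in probability. If $\kappa<1$, then
\[
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \Prob\big(\max_v\pi(v)\leq\delta\big)=0 .
\]
\end{theorem}
\begin{proof}
The first statement follows from Theorem~\ref{thm:weights}(iii). Let $\kappa<1$. Call an agent \emph{mild} if $1\leq d_2\leq3$, or if $d_2=0$ and $d_1\leq3$.

\textit{Step 1 (mild agents carry constant weight).} The \emph{flow} along a directed link is its stationary expected number of crossings per period. It equals the expected number of crossings in a leg started from $\nu$, divided by $Z$. By \eqref{eq:Z}, $Z$ is a positive power of $n$, up to a factor $n^{o(1)}$. By Proposition~\ref{prop:legs}(ii), the links with an endpoint that is not thin carry total flow $o(1)$.

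The thin agents span a forest. If two successive crossings of a link of this forest have the same direction, the walk visits an agent that is not thin between them. A leg uses at most $2L\ln n$ links. Hence the absolute differences between the two flows on the links of the forest sum to at most $n^{o(1)}/Z=o(1)$.

Let $F_\alpha(v)$ be the flow out of $v$ in layer $\alpha$. It is shared equally among $d_\alpha(v)$ links. Root each tree of the forest, and charge each of its links to the child. We obtain
\[
\sum_vF_\alpha(v)\leq2\sum_{v:\,d_\alpha(v)\geq1}\frac{F_\alpha(v)}{d_\alpha(v)}+o(1).
\]
So the agents with $1\leq d_\alpha\leq3$ carry at least a third of $\sum_vF_\alpha(v)$, up to $o(1)$.

Now $F_\alpha(v)\geq\pi(v)/4$ whenever $d_\alpha(v)\geq1$, and $F_2(v)\leq\pi(v)$. If $d_1(v)\leq3$, waiting at $v$ shows that $\pi^j(v)\leq4^k\pi(v)$, so $F_1(v)\leq k4^k\pi(v)$. Thus, for a constant $\zeta>0$ and $\alpha=1,2$,
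\[
\pi(1\leq d_\alpha\leq3)\geq\zeta\,\pi(d_\alpha\geq1)-o(1).
\]
With $x:=\pi(d_2\geq1)$, the mild agents have weight at least $\max\{\zeta x,\ \zeta(1-x)-x\}-o(1)$. Whp this exceeds a constant $\zeta'>0$.

\textit{Step 2 (attaching a corridor).} Since $\kappa<1$, Lemma~\ref{lem:psi}(iv) applies with $s=1$. Fix $j$ and the corresponding family. Consider a copy of one of its members whose anchor $v$ lies in the largest component $\V'$ of $\G'$. Write $\pi'$ for the weights on $\V'$. Suppose that $v$ is mild in $\G'$ and that $\pi'(v)\leq\delta$.

By Lemma~\ref{lem:bridge}(ii), the walk on $\G$ watched on $\V'$ differs from the walk on $\G'$ only in the transitions from $(v,0)$. Since $v$ is mild, each of these probabilities is at most tripled. So the mean return time to $(v,0)$ is at most tripled as well, and $\pi(v)\geq\pi(\V')\,\pi'(v)/3$.

The flux through the anchor link is at most $\pi(v)$. Hence the attached agents have total weight at most $Q\pi(v)$, where $Q$ depends only on the family. If $\delta\leq1/Q$, it follows that $\pi(v)\geq\pi'(v)/4$. The walk crosses the anchor link from $(v,0)$ with probability at least $1/10$. Therefore
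\[
\pi(\text{exit})\geq W_j\,\pi'(v)/20 .
\]

\textit{Step 3 (counting).} Among the copies anchored in a component of linear size, no two have the same exit. Indeed, their pendant trees would be nested, and both paths contain the same number of layer-2 links. So the weights of the exits sum to at most one. By \eqref{eq:plant} and Steps 1 and 2,
\[
1\geq(1+o(1))\,c_2e^{-c}\,\frac{w_jW_j}{20}\,\zeta'\,\Big(\Prob\big(\max\pi'\leq\delta\big)-o(1)\Big).
\]
Here $\G'$ has $n-N$ agents, with $N$ fixed. Thus $\limsup_n\Prob(\max\pi\leq\delta)=O(1/(w_jW_j))$ for all sufficiently small $\delta$. Let $j\to\infty$.\qed
\end{proof}

\section{Effect of the activation period}\label{sec:period}

For a Poisson variable $P_\lambda$ of mean $\lambda$, let $h_s(\lambda):=\E(2+P_\lambda)^s\cdot\E(2+P_\lambda)^{-s}$.

\begin{Proposition}\label{prop:values}
\begin{enumerate}
\item The exponent $\kappa_1$ is the unique positive solution $s$ of
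\[
(1-a)(1-b)=ab\,h_s(a)\,h_s(b).
\]
In particular, $\kappa_1<1$ if and only if
\[
ab(1-a)(1-b)<(2+a)(2+b)(a-1+e^{-a})(b-1+e^{-b}).
\]
\item Fix $k$ and the ratio $c_1/c_2$. Then $\kappa_k\to0$ as $c\downarrow1$, and $\kappa_k\to\infty$ as $c\to\infty$.
\item For fixed $c_1,c_2$, we have $\limsup_{k\to\infty}\kappa_k\leq\kappa_1$.
\end{enumerate}
\end{Proposition}
\begin{proof}
(i) For $k=1$, the vector $\omega$ is proportional to $2(d_1+1)$ at agents with $d_2\geq1$ and to $d_1+1$ elsewhere. By \eqref{eq:gain}, the gain of a cell is the ratio of the values of $(d_1+1)/(d_2+1)$ at $v_\ell$ and at $v_0$. The cells with $\ell=0$ contribute $b$ to $\Psi_1$. For $\ell\geq1$, the four degrees involved are independent, and each is one plus a Poisson variable. Hence
\begin{equation}\label{eq:psi1}
\Psi_1(s)=b+\frac{ab}{1-a}\,h_s(a)\,h_s(b).
\end{equation}
The second claim uses $h_1(\lambda)=(2+\lambda)(\lambda-1+e^{-\lambda})/\lambda^2$.

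(ii) As $c\downarrow1$ we have $\Psi_k(0)\to1$, while the weight of a fixed cell of gain $3/2$ stays bounded below. By \eqref{eq:cosh}, $\Psi_k(s)>1$ eventually, for every $s>0$. As $c\to\infty$ we have $a,b\to0$, and \eqref{eq:tail} gives $\Psi_k(s)\to0$ for every $s$.

(iii) For a fixed cell, $\omega$ converges as $k\to\infty$ to the distribution proportional to $d_1+1$. So the gain converges to its value at $k=1$. By Fatou's lemma, $\liminf_k\Psi_k(s)\geq\Psi_1(s)$, which exceeds one for $s>\kappa_1$.\qed
\end{proof}

For $k=1$ and $c_1=c_2$, the boundary in (i) is at $c\approx1.03$. Wisdom then fails only for quite sparse networks. The polynomial consensus time and the power-law tail hold at all fixed mean degrees, although $1/\kappa$ is small when the degrees are large.

Part (iii) shows that rare activation cannot improve the exponent in the limit. An intermediate period can.

\begin{theorem}\label{thm:period}
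There are $c_1,c_2>0$ with $c_1+c_2>1$ such that $\kappa_1<1<\kappa_2$, and $\kappa_k<1$ for all sufficiently large $k$.
\end{theorem}
\begin{proof}
Every pair $a,b>0$ with $a+b<1$ arises from some $c_1,c_2$. We compare $\Psi_1(1)$ and $\Psi_2(1)$ for small $a$ and $b\in[1/2,1-a)$. By \eqref{eq:tail}, the cells with $|K|\geq4$ contribute $O(a^3)$ to each, uniformly in $b$.

Among the cells with $|K|\leq3$, the gain does not depend on $k$ in three cases. If $\ell=0$, it equals one. If all agents of $K$ have $d_2\geq1$, then $\omega$ is proportional to $d_1+1$. If $\ell=2$, then $\omega(v_0)=\omega(v_2)$ by symmetry.

In the only remaining case, $K$ is a path $x,y,z$ with $\{v_0,v_1\}=\{x,y\}$ and $d_2(z)=0$. Then
\[
\A_K=\begin{bmatrix}\frac12&\frac12&0\\[2pt]\frac13&\frac13&\frac13\\[2pt]0&\frac12&\frac12\end{bmatrix},\qquad
B_K=\begin{bmatrix}\frac34&\frac14&0\\[2pt]\frac16&\frac23&\frac16\\[2pt]0&\frac12&\frac12\end{bmatrix}.
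\]
The vector $\omega$ is proportional to $(2,3,1)$ for $k=1$ and to $(66,87,55)$ for $k=2$. So the ratio $t_k:=\omega(y)/\omega(x)$ takes the values $t_1=3/2$ and $t_2=29/22$. Counting both orientations, these cells contribute
\[
a^2b\,e^{-3a-b}\,h_1(b)\,(t_k+1/t_k)
\]
to $\Psi_k(1)$. Since $1<t_2<t_1$, there is $\zeta>0$ such that $\Psi_1(1)-\Psi_2(1)\geq\zeta a^2$ for all small $a$ and all $b\in[1/2,1-a)$.

Fix such an $a$, small enough that \eqref{eq:tail} also gives $\Psi_2(2)<\infty$. By \eqref{eq:psi1}, $\Psi_1(1)$ is continuous in $b$ and is less than one at $b=1/2$. Its limit as $b\uparrow1-a$ exceeds one, because $h_1>1$. Choose $b$ with $1<\Psi_1(1)<1+\zeta a^2$.

Then $\kappa_1<1$ and $\Psi_2(1)<1$. As $\Psi_2$ is continuous on $[0,2]$, we get $\kappa_2>1$. Proposition~\ref{prop:values}(iii) handles large $k$.\qed
\end{proof}

For these mean degrees, consensus takes sublinear time and the crowd is wise when layer 2 is active at every second step. If layer 2 is always active, or if it has any large fixed period, consensus takes superlinear time and one agent holds a share of the outcome that does not vanish. Intermediate periods were found to be fastest in some of the experiments of \cite{talebi}, on different networks. Theorem~\ref{thm:period} shows that on random layers the advantage can grow polynomially with the population.

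\section{Conclusions}\label{sec:concl}

We determined the polynomial order of the consensus time and of the consensus weights on the giant component of two sparse Erd\H{o}s--R\'enyi layers with self-loops, for every fixed activation period. Both are governed by one exponent, which is computed from finite trees. Equal attention to the layers replaces the polylogarithmic mixing of a single layer by a polynomial time, and it produces very influential agents without any hubs. The wisdom of crowds has a threshold at $\kappa=1$, and a change of period can move a network across it in either direction.

Several questions remain open. We do not decide whether the crowd is wise at $\kappa=1$, and we do not identify the limit law of the largest weight when $\kappa<1$. Our proofs use the self-loops and keep $k$ fixed as $n$ grows. It would be useful to remove these restrictions, to allow other degree distributions, and to find the period that maximizes $\kappa_k$.

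\end{document}
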